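# A Multiplier-Free Convergence Proof for Sequential QCQP in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifi, Yazdandoost Hamedani, and Fazlyab introduced a bilevel solver that takes its direction from a quadratically constrained quadratic program (QCQP) and its step size from a backtracking line search. Their main theorem gives feasibility of every iterate and an $\mathcal O(1/K)$ ergodic rate. We prove this theorem, with the same constants, from the projection inequality and the descent lemma. Because the zero direction is feasible for the QCQP, the argument needs no Slater condition, no Lagrange multiplier, and no separate treatment of boundary points. The lower-level regularity assumption of the original theorem is not used.

## I. Introduction

This paper concerns the sequential QCQP method of [1] for the bilevel problem

$$
\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'} g(x,y'), \tag{BLO}
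$$

with $f,g:\mathbb R^n\times\mathbb R^m\to\mathbb R$. Write $z=(x,y)$ and $h(z)=\|\nabla_y g(z)\|^2$. Given a tolerance $\varepsilon>0$, the method works on the relaxation

$$
f^\star_\varepsilon=\inf_{z\in S} f(z),\qquad S=\{z: h(z)\le\varepsilon^2\}. \tag{1}
$$

Its main guarantee [1, Theorem 2] is that the iterates stay in $S$ and that the mean squared norm of the first $K$ directions is $\mathcal O(1/K)$. We give a simpler proof of this guarantee.

### A. Related Work

The method discretizes the bilevel flow of [2], which builds on the safe gradient flow of [3]. Its analysis in [1] begins by verifying Slater's condition for the QCQP, using a regularity assumption on $g$. A descent inequality is then extracted from the Karush–Kuhn–Tucker (KKT) system by complementary slackness. Next, a case analysis shows that safe steps exist and hence that the iterates are bounded. Two chains of estimates bound the step size from below, and a telescoping sum gives the rate.

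The closest later analyses also go through multipliers. Wang and Fazlyab [4, Lemma 1 and Theorem 1] treat several constraints under the Mangasarian–Fromovitz constraint qualification (MFCQ). Sharifi, Wang, and Fazlyab [5, Lemma 1 and Theorem 1] allow gradient errors and obtain Slater's condition from a strictly feasible start. Both papers assume globally Lipschitz gradients. Mestres, Marzabal, and Cortés [6, Proposition IV.5] use multipliers for the same QCQP in continuous time.

Our tools come from an older line of work. Testing the projection inequality at the current point is the standard way to prove descent for gradient projection; see, e.g., [7]. Absorbing the curvature of a constraint into a quadratic term is the idea of the moving balls method [8], whose connection to this QCQP is noted in [1], [4], [6]. For a different feasible-direction method, Li and Milz [9, Lemma 2.4] also compare with the zero direction and then estimate the objective and the constraints in the same way.

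### B. Contributions

We show that these classical tools suffice for the full theorem of [1], including local smoothness and starting points on the boundary of $S$. One use of the projection inequality replaces the Slater and KKT arguments. The same inequality bounds all trial points in advance, which removes the preliminary proof that safe steps exist. Both line search tests are then read off from one estimate. The final telescoping sum is the usual one, as in [1]. Table I compares the analyses.

| Analysis | Lipschitz gradients | Additional hypothesis | Source of descent |
|---|---|---|---|
| [1] | local | $\nabla h\ne0$ where $h\neq0$ | Slater and KKT |
| [4] | global | MFCQ | Slater and KKT |
| [5] | global | strictly feasible start | Slater and KKT |
| This paper | local | none | projection inequality |

*Table I: Analyses of the method and its variants. The two local analyses use a bounded feasible set; Appendix A relaxes this for ours.*

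## II. Main Results

We work under the following hypotheses.

**Assumption 1** (Upper-level smoothness). $f$ is $C^1$ and $\nabla f$ is locally Lipschitz.

**Assumption 2** (Lower-level smoothness). $g$ is $C^2$, and $\nabla^2_{yx}g$ and $\nabla^2_{yy}g$ are locally Lipschitz.

**Assumption 3** (Coercivity). $h(z)\to\infty$ as $\|z\|\to\infty$.

These are Assumptions 1, 2, and 4 of [1]. There the Lipschitz clauses are worded as consequences of differentiability. They do not follow from it, and the constants in the theorem depend on them, so we read them as hypotheses. The assumptions make $S$ compact and $\nabla h=2[\nabla^2_{yx}g\ \ \nabla^2_{yy}g]^\top\nabla_y g$ locally Lipschitz.

We use two textbook facts [10].

* **Projection inequality.** Let $C\subseteq\mathbb R^{n+m}$ be nonempty, closed, and convex. Every point $a$ has a unique nearest point $p\in C$, and $(a-p)^\top(v-p)\le0$ for all $v\in C$.
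* **Descent lemma.** If $u$ is $C^1$ and $\nabla u$ is $L$-Lipschitz on the segment from $z$ to $z+v$, then $u(z+v)\le u(z)+\nabla u(z)^\top v+\frac L2\|v\|^2$.

### A. The Search Direction

Fix $w,\alpha_b>0$. At $z\in S$, the direction $\Delta z$ of [1] minimizes $\frac12\|v+\nabla f(z)\|^2$ over

$$
C(z)=\big\{v:\ \nabla h(z)^\top v+w\|v\|^2\le\alpha_b\big(\varepsilon^2-h(z)\big)\big\}. \tag{QCQP}
$$

**Lemma 1** (Descent). *For every $z\in S$, the direction $\Delta z$ exists, is unique, and satisfies*

$$
\|\Delta z\|^2\le-\nabla f(z)^\top\Delta z. \tag{2}
$$

*Proof.* The set $C(z)$ is closed and convex, and it contains $0$ because $h(z)\le\varepsilon^2$. The projection inequality with $a=-\nabla f(z)$, $p=\Delta z$, and $v=0$ reads $(\nabla f(z)+\Delta z)^\top\Delta z\le0$. ∎

### B. The Line Search

Fix $\alpha_{\rm ls},\beta,\gamma\in(0,1)$ and $t_{\max}>0$. A step $t$ is accepted if it passes the Armijo test and the safety test:

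$$
f(z+t\Delta z)-f(z)\le\alpha_{\rm ls}\,t\,\nabla f(z)^\top\Delta z, \tag{3}
$$

$$
h(z+t\Delta z)-\varepsilon^2\le(1-\gamma)\big(h(z)-\varepsilon^2\big). \tag{4}
$$

> **Algorithm 1** (Sequential QCQP with line search [1]). Start from $z^0\in S$. For $k=0,1,\dots$:
>
> 1. Let $\Delta z^k$ be the direction at $z^k$.
> 2. Let $t^k$ be the first of $t_{\max},\beta t_{\max},\beta^2t_{\max},\dots$ that satisfies both (3) and (4).
> 3. Set $z^{k+1}=z^k+t^k\Delta z^k$.

### C. Convergence Analysis

By (2) and the Cauchy–Schwarz inequality, $\|\Delta z\|\le\|\nabla f(z)\|$. Since $S$ is compact, the set of all possible trial points,

$$
\{z+t\Delta z:\ z\in S,\ 0\le t\le t_{\max}\},
$$

is bounded. The locally Lipschitz maps $\nabla f$ and $\nabla h$ therefore have Lipschitz constants $L_f,L_h>0$ on it. As in [1], put

$$
t_{\min}=\min\{\beta\tau,\ t_{\max}\},\qquad\text{where}\quad
\tau=\min\Big\{\frac{2(1-\alpha_{\rm ls})}{L_f},\ \frac{2w}{L_h},\ \frac{\gamma}{\alpha_b}\Big\}.
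$$

**Lemma 2** (Step size). *At every $z\in S$, the line search stops and returns a step of at least $t_{\min}$.*

*Proof.* Let $t\le\tau$ be a trial step. For $u\in\{f,h\}$, the descent lemma gives

$$
u(z+t\Delta z)-u(z)\le t\Big[\nabla u(z)^\top\Delta z+\frac{L_ut}{2}\|\Delta z\|^2\Big]. \tag{5}
$$

For $u=f$ we have $L_ft/2\le1-\alpha_{\rm ls}$, so by (2) the bracket is at most $\alpha_{\rm ls}\nabla f(z)^\top\Delta z$. This gives (3).

For $u=h$ we have $L_ht/2\le w$ and $\Delta z\in C(z)$, so the bracket is at most $\alpha_b(\varepsilon^2-h(z))$. Since $t\alpha_b\le\gamma$ and $h(z)\le\varepsilon^2$, this gives (4).

Thus only steps larger than $\tau$ can be rejected. The search stops, either at $t_{\max}$ or at a step larger than $\beta\tau$. ∎

**Remark 1.** The set on which $L_f$ and $L_h$ are taken is left unspecified in [1]. The constants enter our proof only through (5), which the proof in [1] also uses, so any constants valid there are valid here. Appendix A shows that Lipschitz constants on $S$ alone are enough.

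We now obtain the main theorem of [1].

**Theorem 1.** *Let Assumptions 1–3 hold and let $z^0\in S$. Then Algorithm 1 is well defined, and*

$$
h(z^K)-\varepsilon^2\le(1-\gamma)^K\big(h(z^0)-\varepsilon^2\big)\le0\qquad(K\ge0), \tag{6}
$$

$$
\frac1K\sum_{k=0}^{K-1}\|\Delta z^k\|^2\le\frac{f(z^0)-f^\star_\varepsilon}{\alpha_{\rm ls}\,t_{\min}\,K}\qquad(K\ge1). \tag{7}
$$

*Moreover, $\|\Delta z^k\|\to0$.*

*Proof.* If $z^k\in S$, then Lemmas 1 and 2 produce $z^{k+1}$, and (4) places it in $S$. By induction all iterates are defined, and iterating (4) gives (6). By Lemma 2, (2), and (3),

$$
\alpha_{\rm ls}t_{\min}\sum_{k=0}^{K-1}\|\Delta z^k\|^2
\le\sum_{k=0}^{K-1}\big(f(z^k)-f(z^{k+1})\big)
\le f(z^0)-f^\star_\varepsilon,
$$

where the last step uses $z^K\in S$. This is (7). The right side is finite because $S$ is compact, so $\sum_k\|\Delta z^k\|^2$ converges and its terms tend to zero. ∎

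## III. Conclusion

The convergence theorem of [1] follows from two memberships: $0\in C(z)$ gives descent, and $\Delta z\in C(z)$ gives safety. Each supplies a margin proportional to $\|\Delta z\|^2$, which absorbs the remainder in the descent lemma. A constraint qualification enters only when one wants to identify the limit points as KKT points.

## IV. Appendix

The proof above does not use either of the following supplements.

### A. Constants on the Feasible Set

**Proposition 1.** *In place of Assumptions 1–3, suppose that $f$ and $h$ are $C^1$, that $f^\star_\varepsilon>-\infty$, and that $\nabla f$ and $\nabla h$ are Lipschitz on $S$ with constants $L_f,L_h>0$. Then Lemma 2 and Theorem 1 hold with these constants.*

*Proof.* It suffices to show that $z+t\Delta z\in S$ for $z\in S$ and $0\le t\le\tau$, since (5) then holds for these $t$. We may assume $\Delta z\ne0$. We use the first-crossing argument familiar from line search theory (cf. [11, Lemma 3.1]). Let

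$$
r(t)=h(z+t\Delta z)-h(z)-t\alpha_b\big(\varepsilon^2-h(z)\big).
$$

For $0\le t\le\tau$ we have $t\alpha_b<1$, so $r(t)\le0$ implies $z+t\Delta z\in S$. Also $r(0)=0$ and $r'(0)\le-w\|\Delta z\|^2<0$, so $r$ is negative just to the right of $0$.

Suppose that $r$ has a zero in $(0,\tau)$, and let $T$ be the smallest one. Then $r\le0$ on $[0,T]$, so the segment from $z$ to $z+T\Delta z$ lies in $S$. The descent lemma gives

$$
0=r(T)\le T\Big(\frac{L_hT}{2}-w\Big)\|\Delta z\|^2<0,
$$

a contradiction. Hence $r\le0$ on $[0,\tau]$. ∎

This version allows unbounded $S$. For instance, it admits the lower level $g(x,y)=\frac12\|Hy-x\|^2$ of the synthetic example in [1], where $h$ vanishes on the subspace $x=Hy$ and so is not coercive.

### B. More on Theorem 1

The extended appendix of [1] shows that limit points are KKT points, using the closed form and continuity of $z\mapsto\Delta z$. The projection inequality gives this directly. The hypothesis below follows from the regularity assumption of [1].

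**Proposition 2.** *In the setting of Theorem 1, let $\bar z$ be a limit point of $\{z^k\}$ with $h(\bar z)<\varepsilon^2$ or $\nabla h(\bar z)\ne0$. Then $\bar z\in S$, and there is $\lambda\ge0$ such that*

$$
\nabla f(\bar z)+\lambda\nabla h(\bar z)=0,\qquad\lambda\big(h(\bar z)-\varepsilon^2\big)=0.
$$

*Proof.* Since $S$ is closed, $\bar z\in S$. Let $v$ satisfy the inequality defining $C(\bar z)$ strictly. Along a subsequence converging to $\bar z$ we eventually have $v\in C(z^k)$, and hence

$$
\big(\nabla f(z^k)+\Delta z^k\big)^\top\big(v-\Delta z^k\big)\ge0.
$$

Since $\Delta z^k\to0$, it follows that $\nabla f(\bar z)^\top v\ge0$.

If $h(\bar z)<\varepsilon^2$, every sufficiently small $v$ qualifies. Then $\nabla f(\bar z)=0$, and we take $\lambda=0$.

If $h(\bar z)=\varepsilon^2$, a small positive multiple of any $v$ with $\nabla h(\bar z)^\top v<0$ qualifies. The linear form $v\mapsto\nabla f(\bar z)^\top v$ is thus nonnegative on this open half-space, and so vanishes on its boundary hyperplane. Therefore $\nabla f(\bar z)=-\lambda\nabla h(\bar z)$ for some real $\lambda$, and the choice $v=-\nabla h(\bar z)$ shows that $\lambda\ge0$. ∎

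## References

[1] S. Sharifi, E. Yazdandoost Hamedani, and M. Fazlyab, "Sequential QCQP for bilevel optimization with line search," *IEEE Control Systems Letters*, 2025. arXiv:2505.14647.

[2] S. Sharifi, N. Abolfazli, E. Yazdandoost Hamedani, and M. Fazlyab, "Safe gradient flow for bilevel optimization," in *American Control Conference*, pp. 1675–1680, 2025.

[3] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Transactions on Automatic Control*, vol. 69, no. 6, pp. 3499–3514, 2024.

[4] J. Wang and M. Fazlyab, "Anytime-feasible first-order optimization via safe sequential QCQP," arXiv:2511.19675, 2025.

[5] S. Sharifi, J. Wang, and M. Fazlyab, "Anytime-feasible gradient descent for constrained optimization under gradient uncertainty," arXiv:2609.23848, 2026.

[6] P. Mestres, A. Marzabal, and J. Cortés, "Off-policy reinforcement learning with anytime safety guarantees via robust safe gradient flow," arXiv:2510.01492, 2025.

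[7] D. P. Bertsekas, "On the Goldstein–Levitin–Polyak gradient projection method," *IEEE Transactions on Automatic Control*, vol. 21, no. 2, pp. 174–184, 1976.

[8] A. Auslender, R. Shefi, and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM Journal on Optimization*, vol. 20, no. 6, pp. 3232–3259, 2010.

[9] D. Li and J. Milz, "A feasible-direction-type method for nonconvex optimization with infeasible starts," arXiv:2610.38842, 2026.

[10] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed. Athena Scientific, 1999.

[11] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed. Springer, 2006.
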